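# Scarcity replaces exploration: learning equilibria with personalized incentives and no probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium seeking with personalized incentives relies on a coordinator that estimates private costs from noisy reports. The reports come from play that is itself settling down, so existing analyses assume that the estimator is consistent or add probing signals. We prove that a binding shared constraint makes both unnecessary. In quadratic, possibly nonmonotone games with scalar decisions and known symmetric interactions, least squares learns the costs of the agents that share an exhausted resource. With clipped slopes and a small enough step-size, play then converges almost surely to an exact variational equilibrium. This holds at any noise level and needs only two initial observations. Conversely, if a noninteracting agent is unconstrained at an equilibrium, then under Gaussian noise and for almost all parameters the same scheme converges to it with probability zero.

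## I. Introduction

In demand response and congestion management, an operator typically knows how users affect one another, but not their private costs. Fabiani, Simonetto and Goulart [1] proposed a two-layer scheme for nonmonotone generalized Nash equilibrium problems (GNEPs) with symmetric interactions. A coordinator fits the agents' pseudo-gradients to noisy cost reports and turns the fit into personalized incentives. The agents then solve the incentivized game and report again.

The exact convergence statements in [1] and its extension [2] require a vanishing estimation error, which is attributed to the large-sample properties of least squares (LS). The result invoked, from [3], assumes stationary regressors with a nonsingular second-moment matrix. This fails when play converges. The basic question is therefore whether the loop can learn from the data it generates.

Experience with a single decision-maker suggests that it cannot. Certainty-equivalent LS can settle on a wrong decision [4]–[6], and Bayesian learning can be incomplete as well [7]. Accordingly, personalized optimization has used optimistic estimates [8], and recent work on games injects probing signals [9], [10]. The closest exploration-free results draw their variation from random covariates [11] or from a changing inventory level [12]. A static game has neither.

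We show that a static shared constraint is enough. After describing the game (§II) and the algorithm (§III), we prove three results (§IV):

1. On a face of the feasible set where a resource is exhausted, LS is strongly consistent for the agents that can move, under any rule that tracks the estimated equilibrium (Theorem 1). The result holds for each parameter value and for general martingale noise.
2. Consequently, for regular games whose equilibria lie on such faces, the scheme of [1] with clipped slopes and a small step-size converges almost surely to an exact variational equilibrium (Theorem 2). No monotonicity is needed, and the step-size bound does not depend on the noise.
3. Scarcity cannot simply be dropped: without it, the probability of convergence to the equilibrium can be zero (Theorem 3).

The first two results are the main contribution. The third is the counterpart, for this scheme, of classical incomplete learning. An example follows in §V.

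The mechanism is as follows. Learning stalls when a new report no longer moves an agent's estimated marginal cost. Near a limit, this happens only when the agent consumes slightly *less* than its historical average. If a resource is exhausted, its users cannot all be below their averages, so some report always moves the equilibrium. The guaranteed effect has size only $1/t$, but a martingale occupation inequality shows that this suffices.

*Notation.* We write $\Delta v_t=v_t-v_{t-1}$ and $\bar v_t=t^{-1}\sum_{n=1}^t v_n$. The normal cone of $\Omega$ is $\mathcal N_\Omega$, and $\mathbb E_t$ is conditional expectation given $\mathcal F_t$. Sums over $t$ start at $t=3$ unless indicated. In pathwise estimates, $O(\cdot)$ hides a finite, possibly random, constant independent of time, and $\tilde O(\cdot)$ also hides a fixed power of $\log T$.

## II. Problem setup

Each of $N$ agents chooses a scalar $x_i$. The local and shared constraints define a polytope $\Omega\subset[\underline x,\infty)^N$, with $\underline x>0$. Agent $i$ has cost
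$$J_i(x)=x_i\big(q_i+\beta_ix_i+(Cx)_i\big),$$
where $C$ is symmetric with zero diagonal. The coordinator knows $C$, while $(q_i,\beta_i)$ is private. The pseudo-gradient and the potential are
$$G(x)=Qx+q,\qquad \theta(x)=\tfrac12x^\top Qx+q^\top x,\qquad Q=C+2\operatorname{diag}(\beta).$$
The matrix $Q$ may be indefinite. The variational equilibria form the set
$$\Theta^{\rm s}=\{x\in\Omega:-G(x)\in\mathcal N_\Omega(x)\}.$$
If $\beta\ge0$, each of them is a generalized Nash equilibrium.

For a face $F$ of $\Omega$, let the columns of $Z$ be an orthonormal basis of its direction space.

**Definition 1.** Agent $i$ is *mobile* on $F$ if $x_i$ is not constant on $F$. Let $I$ be the set of mobile agents. The face is *scarce* if it is a vertex, or if there is a nonzero $a\ge0$, supported in $I$, such that every point of $F$ maximizes $a^\top x$ over $\Omega$. □

For example, if $\Omega=\{x\ge\underline x\mathbf 1:\mathbf 1^\top x\le b\}$, every face on which the budget binds is scarce, with $a$ the indicator of $I$. For the pairwise constraints $x_i+x_{i+1}\le b_i$ used in [1], one binding constraint involving a mobile agent suffices.

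**Definition 2.** The *face of* $x^\star\in\Theta^{\rm s}$ is the face containing it in its relative interior. The point $x^\star$ is *regular* if:

- (R1) $-G(x^\star)$ lies in the relative interior of $\mathcal N_\Omega(x^\star)$;
- (R2) $Z^\top QZ$ is invertible, and $Z(Z^\top QZ)^{-1}Z^\top$ has no zero entry in $I\times I$.

At a vertex, (R2) is vacuous. □

For almost every $(Q,q)$, all equilibria are regular. Indeed, for fixed $Q$, (R1) fails only if $q$ lies in one of finitely many sets of dimension less than $N$. Condition (R2) asks that finitely many nonzero rational functions of $Q$ do not vanish.

**Remark 1.** Some knowledge of $C$ is necessary. Adding $\lambda a_ix_i(a^\top x-b)$ to each $J_i$ preserves symmetry and changes $\beta$, but changes no cost on the hyperplane $a^\top x=b$. □

## III. The two-layer procedure with least squares

### A. The algorithm

At time $t$, agent $i$ reports $p_{i,t}=J_i(x_t)+x_{i,t}\varepsilon_{i,t}$.

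**Standing Assumption 1.** The noise $(\varepsilon_t)$ is adapted to a filtration $(\mathcal F_t)$ and, for some $v_0,v_1>0$,
$$\mathbb E_{t-1}\varepsilon_t=0,\qquad \mathbb E_{t-1}\varepsilon_t\varepsilon_t^\top\succeq v_0\,\mathrm{Id},\qquad \mathbb E_{t-1}\|\varepsilon_t\|^4\le v_1 .\quad\square$$

Decisions are predictable, bounded and bounded away from zero, so additive noise of constant variance is included.

The coordinator regresses the private unit cost
$$y_{i,t}=p_{i,t}/x_{i,t}-(Cx_t)_i=q_i+\beta_ix_{i,t}+\varepsilon_{i,t}$$
on $x_{i,t}$, with an intercept. With $\hat\beta_{i,t}$ the ordinary LS slope, it forms
$$\hat G_{i,t}(x)=\bar y_{i,t}+\varphi_i(\hat\beta_{i,t})(2x_i-\bar x_{i,t})+(Cx)_i .$$

**Standing Assumption 2.** Each $\varphi_i$ is $C^2$, has bounded first and second derivatives, and satisfies $\varphi_i(\beta_i)=\beta_i$ and $\inf_u(1+|u|)^2\varphi_i'(u)>0$. □

Plain LS corresponds to $\varphi_i(u)=u$. If $\beta_i$ is known to lie in an interval with center $\beta_i^\circ$ and radius $r$, one may use *soft clipping*. This map is the identity on the interval and replaces an excess $w$ beyond either endpoint by $r\arctan(w/r)$. It satisfies $|\varphi_i-\beta_i|<4r$ everywhere.

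> **Algorithm 1** (the scheme of [1], allowing agent-specific gains)
>
> **Initialization.** Choose $\gamma\in(0,1)$ and $c_i>0$ with $Q+\operatorname{diag}(c)\succ0$, and set $\xi_i=\gamma/c_i$. Collect reports at two fixed profiles $x_1,x_2\in\Omega$ that differ in every coordinate.
>
> **Iteration** $(t\ge2)$.
>
> • Compute $\hat G_t$.
>
> • Announce the incentives $u_{i,t}(x)=\frac{c_i}{2}\big(x_i-x_{i,t}-\xi_i\hat G_{i,t}(x_t)\big)^2$.
>
> ◦ The agents compute the variational equilibrium $x_{t+1}$ for the costs $J_i+u_{i,t}$.
>
> • Collect the reports at $x_{t+1}$.

### B. Error dynamics

Put $e_{i,t}=\hat\beta_{i,t}-\beta_i$ and $\delta_{i,t}=\varphi_i(\hat\beta_{i,t})-\beta_i$. The error $g_t=\hat G_t-G$ is
$$g_{i,t}(x)=\bar\varepsilon_{i,t}+\delta_{i,t}(2x_i-\bar x_{i,t}).\tag{1}$$
Dividing the agents' optimality condition by $1-\gamma$ gives
$$0\in M(x_{t+1}-x_t)+H_t(x_t)+\mathcal N_\Omega(x_{t+1}),\qquad H_t=G+\kappa g_t,\tag{2}$$
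where $M=(Q+\operatorname{diag}(c))/(1-\gamma)$ and $\kappa=-\gamma/(1-\gamma)$. Note that
$$M\succ0,\qquad 2M\succ Q.\tag{3}$$

We study (2) for any symmetric $M$ satisfying (3) and any $\kappa\ne0$. The excluded case $\kappa=0$ ignores the estimates. The case $\kappa=1$ includes projected gradient play driven by the estimates alone.

Define
$$d_{i,t}=x_{i,t}-\bar x_{i,t},\qquad S_{i,t}=\sum_{n=1}^t(x_{i,n}-\bar x_{i,t})^2,\qquad B_{i,T}=\sum_{t\le T}|d_{i,t}\bar\varepsilon_{i,t-1}|.$$
Dropping the agent index, the usual updates are $\Delta\bar x_t=d_t/(t-1)$, $\Delta S_t=\frac t{t-1}d_t^2$ and $\Delta(S_te_t)=d_t(\varepsilon_t-\bar\varepsilon_{t-1})$. Hence
$$\Delta e_t=\frac{d_t}{S_t}\Big(\varepsilon_t-\bar\varepsilon_{t-1}-\frac t{t-1}d_te_{t-1}\Big).\tag{4}$$
Also $0<S_2\le S_t=O(t)$, and comparison with an integral gives
$$\sum_t d_t^2/S_t^p\le S_2^{1-p}/(p-1)\qquad(p>1).\tag{5}$$

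**Lemma 1.** For any predictable continuation of $x_1,x_2$ in $\Omega$ and each agent, almost surely:

1. $\bar\varepsilon_t=O(t^{-1/2}\log t)$ and $\sum_t(t^{-2}+d_t^2/S_t^2)\varepsilon_t^2<\infty$;
2. $S_T|e_T|\le B_T+O(S_T^{2/3})$ and $B_T=O(S_T^{1/2}\log^{3/2}T)$, so $e_T=\tilde O(1)$;
3. if $(\delta_t)$ is bounded, then $\Delta\delta_t\to0$. □

*Proof.* The martingales $\sum\varepsilon_t/(\sqrt t\log t)$ and $\sum d_t\varepsilon_t/S_t^{2/3}$ are bounded in $L^2$, the second by (5). They therefore converge. Summation by parts gives the bound on $\bar\varepsilon_t$ and $\sum_{t\le T}d_t\varepsilon_t=O(S_T^{2/3})$. The series in 1) has finite mean by (5). Summing $\Delta(S_te_t)$ and applying Cauchy–Schwarz to $B_T$ proves 2).

For 3), observe that $\Delta S_t/S_t\to0$, whether or not $S_t$ is bounded. By (4), $e_t=(1-o(1))e_{t-1}+o(1)$. Along any subsequence on which $e_{t-1}$ converges in $[-\infty,\infty]$, $e_t$ has the same limit. The claim follows because $\varphi$ is continuous and monotone. ∎

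Divergence of $S_t$ does not by itself imply consistency. The classical sufficient condition is $S_t/\log t\to\infty$, and it is sharp for general adaptive designs [13]. We must therefore prove both that information diverges and that the bias $B_T$ is harmless.

## IV. Main results

### A. An occupation inequality

The next lemma limits how much a convergent martingale can fluctuate near zero. Its proof is a discrete Itô–Tanaka argument.

**Lemma 2.** Let $(Y_t)_{t\ge2}$ be adapted and bounded by a constant. Let $(\zeta_t)$ be martingale differences with conditional variances $\sigma_t^2$. Suppose that $\mathbb E_{t-1}\zeta_t^4\le L\sigma_t^4$ and $\sum_t\sigma_t^2\le L$ for a constant $L$. Set
$$R_T=\sum_{t\le T}|\Delta Y_t-\zeta_t|,\qquad \Sigma_T=\sum_{t\le T}\sigma_t,\qquad \Lambda_T=\frac{\Sigma_T^2}{1+\Sigma_T+\sum_{t\le T}|Y_{t-1}|}.$$
Then, almost surely:

1. $\Lambda_T=O((1+R_{2T})\log^2T)$;
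2. if $R_\infty<\infty$, then $\liminf_T\Lambda_T/\log T=0$. □

*Proof.* Let $\lambda_{t,T}=\sigma_t^2/(|Y_{t-1}|+\sigma_t+1/T)$. By Cauchy–Schwarz, $\Lambda_T\le\sum_{t\le T}\lambda_{t,T}$. The right side is nondecreasing in $T$.

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and
$$\psi''(y)=\frac1{(|y|+1/T)(1+|y|)} .$$
This function is convex and $(2\log T)$-Lipschitz. The fourth-moment bound gives
$$\mathbb E_{t-1}\big[\zeta_t^2\,;\,|\zeta_t|\le\sqrt{2L}\,\sigma_t\big]\ge\sigma_t^2/2 .$$
Restricting the nonnegative Taylor remainder of $\psi$ to this event, we obtain a deterministic $k_0>0$ with
$$\mathbb E_{t-1}\psi(Y_{t-1}+\zeta_t)-\psi(Y_{t-1})\ge k_0\lambda_{t,T}.$$
Summing over $n<t\le T$ and using the Lipschitz bound yields
$$k_0\sum_{n<t\le T}\lambda_{t,T}\le2\log T\,\big(|Y_T-Y_n|+R_T-R_n+|X_{n,T}|\big).\tag{6}$$
Here $X_{n,T}$ is the sum of the conditionally centered variables $\psi(Y_{t-1}+\zeta_t)/(2\log T)$. In particular, $\mathbb EX_{n,T}^2\le\mathbb E\sum_{t>n}\sigma_t^2$.

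By Chebyshev and Borel–Cantelli, $|X_{2,2^m}|\le m$ for all large $m$. Applying (6) at dyadic times and using monotonicity proves 1).

For 2), put $X_n=\liminf_T|X_{n,T}|$. Fatou's lemma gives $\mathbb EX_n^2\to0$, so $X_n\to0$ almost surely along a deterministic subsequence. Since $\lambda_{t,T}\le\sigma_t$, the terms with $t\le n$ stay bounded as $T\to\infty$. Thus (6) implies
$$k_0\liminf_T\frac{\Lambda_T}{\log T}\le2\Big(\sup_{T\ge n}|Y_T-Y_n|+R_\infty-R_n+X_n\Big).$$
If $R_\infty<\infty$, then $Y_t$ converges, and the right side tends to zero along the subsequence. ∎

### B. Self-excitation on a scarce face

Fix $\kappa\neq0$ and a face $F$ with $I\ne\emptyset$. Whenever the inverse exists, set
$$K(\delta)=Z\big(Z^\top(Q+2\kappa\operatorname{diag}\delta)Z\big)^{-1}Z^\top,\qquad K_t=K(\delta_t).$$
This matrix vanishes outside $I\times I$ and depends only on $(\delta_i)_{i\in I}$. Let $\pi_t$ be the point in the affine hull of $F$ with $Z^\top H_t(\pi_t)=0$. It is the estimated equilibrium on that face, and $z_t=x_{t+1}-\pi_t$ is the tracking error.

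**Theorem 1.** Let $F$ be scarce. Let $\mathcal B\subset\mathbb R^N$ be a compact set on which $K(\delta)$ exists and has no zero entry in $I\times I$. Let $(x_t)$ be any predictable continuation of $x_1,x_2$ in $\Omega$. Let $E$ be the event that, for some $t_0$,

- $x_t\in F$ and $\delta_t\in\mathcal B$ for all $t\ge t_0$;
- $z_t\to0$ and $\sum_{t_0\le t\le T}\|z_t\|=O\big(1+\sum_{t_0<t\le T}\|\Delta\pi_t\|\big)$.

Then, almost surely on $E$, we have $S_{i,t}\to\infty$ and $\hat\beta_{i,t}\to\beta_i$ for all $i\in I$. Moreover, $\hat G_{i,t}\to G_i$ uniformly on $\Omega$ for $i\in I$, and $Z^\top G(x_t)\to0$. □

*Proof.* Pathwise estimates below hold almost surely on $E$, at large times.

*Step 1: motion of the estimated equilibrium.* For $i\in I$, define the predictable sensitivity
$$s_{i,t}=\frac1t+\varphi_i'(\hat\beta_{i,t-1})\,(2\pi_{i,t-1}-\bar x_{i,t})\,\frac{d_{i,t}}{S_{i,t}},\tag{7}$$
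and put $s_{i,t}=0$ for $i\notin I$. Define also
$$\mu_{i,t}=\frac{|d_{i,t}\bar\varepsilon_{i,t-1}|+d_{i,t}^2|e_{i,t-1}|}{S_{i,t}},$$
$$\rho_t=\sum_{i\in I}\Big[\mu_{i,t}+\mu_{i,t}^2+\frac{|\bar\varepsilon_{i,t-1}|+|e_{i,t-1}d_{i,t}|}{t}+\Big(\frac1{t^2}+\frac{d_{i,t}^2}{S_{i,t}^2}\Big)\varepsilon_{i,t}^2\Big],$$
and $P_T=1+\sum_{t\le T}\rho_t$. Lemma 1, Cauchy–Schwarz with (5), and the bound $\sum_{t\le T}d_t^2/S_t\le\log(S_T/S_2)$ give $P_T=\tilde O(1)$.

By (1),
$$g_{i,t}(x)-g_{i,t-1}(x)=\frac{\varepsilon_{i,t}-\bar\varepsilon_{i,t-1}}t+\Delta\delta_{i,t}(2x_i-\bar x_{i,t})-\delta_{i,t-1}\Delta\bar x_{i,t}.$$
For $i\in I$ and $x=\pi_{t-1}$, this equals $s_{i,t}\varepsilon_{i,t}+O(\rho_t)$. Here we used (4), Taylor's formula for $\varphi_i$, and $\delta_{i,t}=O(|e_{i,t}|)$.

Subtracting the equations defining $\pi_t$ and $\pi_{t-1}$ gives
$$\Delta\pi_t=-\kappa K_t\,(g_t-g_{t-1})(\pi_{t-1}).$$
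Since $\|\Delta K_t\|=O(\sum_{i\in I}|\Delta e_{i,t}|)$, we conclude that
$$\Delta\pi_t=-\kappa K_{t-1}\operatorname{diag}(s_t)\varepsilon_t+O(\rho_t).\tag{8}$$

Fix $j\in I$ and set
$$Y_t=\pi_{j,t}-\bar x_{j,t},\qquad \zeta_t=-\kappa\big(K_{t-1}\operatorname{diag}(s_t)\varepsilon_t\big)_j .$$
To define these processes on the whole probability space, set $Y_t=\zeta_{t+1}=0$ whenever $\delta_t\notin\mathcal B$ or $\|\bar\varepsilon_t\|>1$. On $E$, this affects finitely many times. Standing Assumption 1 and (5) give the hypotheses of Lemma 2, whose notation we adopt.

The entries of $K$ in $I\times I$ are bounded and bounded away from zero on $\mathcal B$. Hence $\sigma_t$ and $\|s_t\|$ are within constant factors of each other. From (8),
$$R_T=O\Big(P_T+\sum_{t\le T}\frac{|d_{j,t}|}t\Big),\qquad \sum_{t_0\le t\le T}\|z_t\|=O(\Sigma_T+P_T).\tag{9}$$
The second estimate also uses the convergence of the $L^2$-bounded martingale $\sum\sigma_t(\|\varepsilon_t\|-\mathbb E_{t-1}\|\varepsilon_t\|)$.

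*Step 2: scarcity keeps the sensitivity alive.* We have
$$2\pi_{i,t-1}-\bar x_{i,t}=x_{i,t}+d_{i,t}-2z_{i,t-1}\ge\underline x/4\quad\text{whenever }d_{i,t}\ge-\underline x/2.\tag{10}$$
Let $a$ be as in Definition 1. Since $x_t\in F$ and $\bar x_t\in\Omega$, we have $a^\top d_t\ge0$. Thus $d_{i,t}\ge0$ for some $i\in I$, and for this agent (7) and (10) give $s_{i,t}\ge1/t$. Therefore
$$1/t=O(\sigma_t),\qquad \liminf_T\Sigma_T/\log T>0.\tag{11}$$

Next we bound $d_{j,t}$. If $d_{j,t}\ge-\underline x/2$, then (7), (10), (11) and Standing Assumption 2 give
$$|d_{j,t}|=O\big(S_{j,t}(1+|e_{j,t-1}|)^2\sigma_t\big).$$
Otherwise $|d_{j,t}|\le2d_{j,t}^2/\underline x$. With $e_T^*=1+\max_{2\le t\le T}|e_{j,t}|$, summation yields
$$D_T:=\sum_{t\le T}|d_{j,t}|=O\big(S_{j,T}(e_T^*)^2\Sigma_T\big).\tag{12}$$
Now $Y_{t-1}=\frac t{t-1}d_{j,t}-z_{j,t-1}$. Inserting (9) and (12) into the definition of $\Lambda_T$ gives
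$$\Sigma_T=O\Big(\Lambda_T\big(S_{j,T}(e_T^*)^2+P_T\big)\Big).\tag{13}$$

*Step 3: the bias is harmless.* The quantities $P_T$, $R_T$ and $e_T^*$ are $\tilde O(1)$. By Lemma 2.1, so is $\Lambda_T$. Thus (13) and (12) give
$$D_T=\tilde O(S_{j,T}^2).$$
Split the sum $B_{j,T}$ at $\tau=2+\lceil S_{j,T}^6\rceil$. By Lemma 1.2, the terms with $t\le\min(\tau,T)$ contribute
$$O(S_{j,T}^{1/2}\log^{3/2}\tau)=O(S_{j,T}^{2/3}).$$
By the bound on $D$ and Lemma 1.1, the terms with $t\le T$ in the block $(2^m\tau,2^{m+1}\tau]$ contribute $O(S_{j,T}^2(2^m\tau)^{-1/3})$. These contributions sum to $O(1)$ over $m\ge0$. Since $j$ was arbitrary,
$$B_{i,T}=O(S_{i,T}^{2/3}),\qquad e_{i,T}=O(S_{i,T}^{-1/3})\qquad(i\in I).\tag{14}$$

It follows that $P_\infty<\infty$. Indeed, $S_t/S_{t-1}$ is bounded and $S_t=O(t)$, so for each mobile agent
$$\frac{|d_t\bar\varepsilon_{t-1}|}{S_t}=O\Big(\frac{\Delta B_t}{(1+B_t)^{3/2}}\Big),\quad \frac{d_t^2|e_{t-1}|}{S_t}=O\Big(\frac{d_t^2}{S_t^{4/3}}\Big),\quad \frac{|e_{t-1}d_t|}t=O\Big(\frac{|d_t|}{S_t^{2/3}t^{2/3}}\Big).$$
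The first expression is summable by integral comparison, the second by (5), and the third by Cauchy–Schwarz and (5). Hence $\sum\mu_{i,t}$ and $\sum\mu_{i,t}^2$ are finite. The remaining terms of $\rho_t$ are summable by Lemma 1.1.

*Step 4: information diverges.* Suppose that $S_{j,t}$ is bounded. Then $\sum|d_{j,t}|/t<\infty$, so $R_\infty<\infty$ by (9). By (14), $e_T^*$ is bounded, and (13) becomes $\Sigma_T=O(\Lambda_T)$. Lemma 2.2 then gives $\liminf\Sigma_T/\log T=0$, contradicting (11).

Hence $S_{j,t}\to\infty$, and $e_{j,t}\to0$ by (14). By (1), $g_{j,t}\to0$ uniformly on bounded sets. Finally, the rows of $Z$ outside $I$ vanish, so $Z^\top H_t(\pi_t)=0$ and $z_t\to0$ imply $Z^\top G(x_t)\to0$. ∎

### C. Convergence to an exact equilibrium

It remains to verify the tracking hypotheses for (2). This step is deterministic and uses standard descent, face identification [14] and hyperbolicity arguments.

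**Lemma 3.** Suppose that every point of $\Theta^{\rm s}$ is regular, and let $\mathcal M$ be a compact set of symmetric matrices satisfying (3). There is $\eta>0$ with the following property. Let $M\in\mathcal M$, and let the coefficients of $H_t$ eventually be within $\eta$ of those of $G$. Then any solution of (2) eventually stays in the face of a single $x^\star\in\Theta^{\rm s}$. If this face is not a vertex, then for some $t_0$,
$$\sum_{t_0\le t\le T}\|z_t\|=O\Big(1+\sum_{t_0<t\le T}\|\Delta\pi_t\|\Big),$$
and $\Delta\pi_t\to0$ implies $z_t\to0$. □

*Proof.* All constants can be chosen uniformly over $\mathcal M$. By (R2), $\Theta^{\rm s}$ is finite.

*Localization.* Let $\Phi$ be the update map of (2) when $H_t=G$. It is continuous and has fixed-point set $\Theta^{\rm s}$. With $u=\Phi(x)-x$, its optimality condition gives
$$\theta(\Phi(x))\le\theta(x)-u^\top(M-Q/2)u .$$
So $\Phi$ decreases $\theta$ by at least some $m(h)>0$ outside the open $h$-neighborhood $\mathcal U_h$ of $\Theta^{\rm s}$. Also, $x_{t+1}=\Phi(x_t)+O(\eta)$.

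Fix $h$ so small that, for small $\eta$, no step joins the $h$-balls around two different equilibria. Choose $h'\ll\min(h,m(h))$ and then $\eta\ll\min(h',m(h'))$. Each step from outside $\mathcal U_{h'}$ decreases $\theta$ by at least $m(h')/2$, so $\mathcal U_{h'}$ is visited infinitely often.

Consider consecutive visits, near equilibria $x'$ and $x''$. If the sequence stays in $\mathcal U_h$ in between, then $x'=x''$. Otherwise
$$\theta(x'')\le\theta(x')+O(h'+\eta)-m(h)/2<\theta(x').$$
The second case occurs finitely often. Hence the sequence eventually stays within $h$ of one equilibrium $x^\star$.

*Identification.* For small $h$, the cone $\mathcal N_\Omega(x_{t+1})$ is a face of $\mathcal N_\Omega(x^\star)$. By (2), it contains a vector within $O(h+\eta)$ of $-G(x^\star)$. By (R1), it cannot be a proper face. Thus $x_{t+1}$ lies in the relative interior of the face of $x^\star$.

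*Tracking.* Multiplying (2) by $Z^\top$ gives
$$z_t=\Gamma z_{t-1}+O(\eta\|z_{t-1}\|+\|\Delta\pi_t\|),\qquad \Gamma=\mathrm{Id}-Z(Z^\top MZ)^{-1}Z^\top Q .$$
On the range of $Z$, the map $\Gamma$ is self-adjoint for the $M$-inner product. Its eigenvalues differ from $1$ by (R2) and exceed $-1$ by (3). Split $z=z^{\rm s}+z^{\rm u}$ into its contracting and expanding components. For some $\varrho<1$,
$$\|z^{\rm s}_t\|_M\le\varrho\|z^{\rm s}_{t-1}\|_M+w_t,\qquad \|z^{\rm u}_{t-1}\|_M\le\varrho\|z^{\rm u}_t\|_M+w_t,$$
where $w_t=O(\eta\|z_{t-1}\|+\|\Delta\pi_t\|)$. The sequence $z_t$ is bounded. Summing both inequalities and absorbing the $\eta$ term proves the first claim. Taking upper limits instead proves the second. ∎

**Theorem 2.** Suppose that every point of $\Theta^{\rm s}$ is regular and has a scarce face. Let $\mathcal M$ be as in Lemma 3. There is $\delta_0>0$, depending only on the game and on $\mathcal M$, such that the following holds for (2) with any $M\in\mathcal M$ and $\kappa\ne0$. Almost surely on the event
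$$\limsup_t|\kappa|\,\|\delta_t\|_\infty\le\delta_0,\tag{15}$$
the sequence $x_t$ converges to some $x^\star\in\Theta^{\rm s}$, and $\hat G_{i,t}\to G_i$ uniformly on $\Omega$ for every agent mobile on the face of $x^\star$.

In particular, fix the gains $c$ and use soft clipping with any radius $r$. There is $\bar\gamma>0$, independent of the noise and of the initial profiles, such that for every $\gamma\in(0,\bar\gamma)$ **Algorithm 1 converges to a point of $\Theta^{\rm s}$ with probability one.** □

*Proof.* By (1), on the event (15) the coefficients of $H_t-G$ are eventually $O(\delta_0)$, with a constant depending only on $\Omega$. Choose $\delta_0$ so that Lemma 3 applies. By (R2), we can also ensure that
$$\mathcal B=\{\delta:|\kappa|\,\|\delta\|_\infty\le2\delta_0\}$$
meets the hypothesis of Theorem 1 at every non-vertex equilibrium.

The sequence eventually stays in the face of some $x^\star$. If this face is a vertex, we are done. Otherwise, Lemma 1.3 and (1) give $\Delta\pi_t\to0$, so Lemma 3 shows that the event $E$ occurs. Theorem 1 gives consistency and $Z^\top G(x_t)\to0$. Since $Z^\top QZ$ is invertible, $x_t\to x^\star$.

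For the last statement, take $\mathcal M=\{(Q+\operatorname{diag}(c))/(1-\gamma):0\le\gamma\le1/2\}$. The event (15) is certain once $4r\gamma/(1-\gamma)\le\delta_0$. ∎

A perturbation argument would only bring play within a distance proportional to $\gamma$ of an equilibrium. Theorem 2 shows that the limiting error is zero. For plain LS, it shows that a small permanent error in play has probability zero on the event (15).

### D. Failure without scarcity

Call agent $j$ *unconstrained* at $x^\star$ if $x^\star_j$ can be moved slightly in both directions, alone, without leaving $\Omega$. The next proof uses the Bayesian embedding of LS [15], [16], which accounts for its "almost every" qualification.

**Theorem 3.** Let the $\varepsilon_t$ be i.i.d. $\mathcal N(0,v\,\mathrm{Id})$, fix $\gamma\in(0,1)$, and let row $j$ of $C$ be zero. Let $\varphi_j$ be the identity or soft clipping of radius $r$. Fix all data except $(q_j,\beta_j,c_j,\beta_j^\circ)$. For almost every such quadruple with $\beta_j,c_j>0$ and $|\beta_j-\beta_j^\circ|<r$, Algorithm 1 has probability zero of converging to a point of $\Theta^{\rm s}$ at which $j$ is unconstrained. □

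*Proof.* We drop the index $j$ from scalar quantities.

*Step 1: embedding.* Consider the fictitious observations $y_t'=q+\beta x_t+\kappa\varepsilon_t$. Their LS slope is $\alpha_t=\beta+\kappa e_t$. Write $\varphi(u)=\beta^\circ+\varphi_0(u-\beta^\circ)$ and $\beta'=\beta+\kappa(\beta^\circ-\beta)$. By (1),
$$H_t(x)=\bar y_t'+\big[\beta'+\kappa\varphi_0\big((\alpha_t-\beta')/\kappa\big)\big](2x-\bar x_t).$$
Make the invertible linear change of parameters from $(q,\beta,c,\beta^\circ)$ to $(q,\beta,M_{jj},\beta')$, and fix $M_{jj}$ and $\beta'$. Play then depends on $(q,\beta)$ only through the observations $y'$.

Give $(q,\beta)$ Lebesgue measure and condition on $y_1',y_2'$. This produces a proper Gaussian prior. By Fubini's theorem, it suffices to prove the claim under each such prior.

Use the filtration generated by $y'$ and the other agents' noise. The posterior law of $\beta$ is $\mathcal N(\alpha_t,\kappa^2v/S_t)$. The innovations
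$$\nu_t=y_t'-\bar y_{t-1}'-\alpha_{t-1}(x_t-\bar x_{t-1})$$
are conditionally centered Gaussian, with variances bounded above and away from zero.

Let $E'$ be the event that the parameters satisfy the stated restrictions and the stated convergence occurs. By a countable union, we may also assume $\beta\ge\beta_0$ for a fixed $\beta_0>0$. Note that $2\beta<M_{jj}$.

On $E'$ we eventually have $M_{jj}\Delta x_{t+1}+H_t(x_t)=0$, and $G_j$ vanishes at the limit. Then (1) gives $\delta_t\to0$. Hence $\alpha_t\to\beta$, and clipping is eventually inactive.

If $S_\infty<\infty$, the limiting posterior is a nondegenerate Gaussian, so $\alpha_t\to\beta$ has probability zero. It remains to exclude $E'\cap\{S_t\to\infty\}$. On this event, $d_t\to0$ and $S_t=o(t)$.

*Step 2: a homogeneous recursion.* Let $\pi_t$ be the zero of $H_t$, and define $s_t$ by (7) with $\varphi'=1$. Both $\pi_t$ and $\bar x_t$ tend to the positive limit of $x_t$. Recursive LS gives
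$$\Delta\alpha_t=d_t\nu_t/S_t,\qquad \Delta\pi_t=-s_t\nu_t/(2\alpha_t).$$
Both increments are $o(1/S_t)|\nu_t|$. Put
$$U_t=\sum_{n=1}^t(\pi_t-x_n)(2\pi_t-x_n),\qquad W_t=t(x_{t+1}-\pi_t).$$
Using $\sum_{n=1}^t(y-x_n)(2y-x_n)=S_t+t(y-\bar x_t)(2y-\bar x_t)$, we find
$$tS_ts_t=U_{t-1}+O(|W_{t-1}|),\tag{16}$$
$$U_t=U_{t-1}+O(|W_{t-1}|/t)+t\Delta\pi_t(2\pi_t+2\pi_{t-1}-3\bar x_t),\tag{17}$$
$$W_t=(1-2\alpha_t/M_{jj})\Big(\frac t{t-1}W_{t-1}-t\Delta\pi_t\Big).\tag{18}$$

Define the predictable quantity $w_t=-ts_t(4\pi_{t-1}-3\bar x_t)/(2\alpha_{t-1})$, whose modulus is within constant factors of $t|s_t|$. The last term of (17) equals $w_t\nu_t(1+o(1/S_t)|\nu_t|)$. By (18), there are deterministic $k_1,k_2>0$ such that eventually
$$W_t^2\le(1-k_1)W_{t-1}^2+k_2w_t^2\nu_t^2 .$$

*Step 3: this recursion stays bounded.* Let $V_t=U_t^2+W_t^2/(2k_2)$. If $V_t=0$ at a large time, it stays zero. Otherwise set
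$$u_t=\frac{U_{t-1}}{\sqrt{V_{t-1}}},\qquad n_t=\frac{w_t}{\sqrt{V_{t-1}}},\qquad \omega_t=1-u_t^2,\qquad A_t=n_t^2+\omega_t .$$
By (16), $n_t=O(1/S_t)$ and $S_t^{-2}=O(A_t)$. We set these predictable variables to zero when they are undefined or $|n_t|>1$, which affects finitely many times on our event.

Call a term *negligible* if its modulus is at most $(o(A_t)+O(t^{-3/2}))(1+|\nu_t|)^p$ for a fixed $p$. Since $\sqrt{\omega_t}/t\le\omega_tt^{-1/2}+t^{-3/2}$, Step 2 gives
$$V_t/V_{t-1}\le1+2u_tn_t\nu_t+\tfrac32n_t^2\nu_t^2-k_1\omega_t+\text{negligible}.$$
Write the right side as $1+X$. Up to negligible terms, $X^2\ge4n_t^2\nu_t^2$ and $X^3\le0$. The inequality $\log(1+X)\le X-X^2/2+X^3/3$ therefore yields
$$\Delta\log V_t\le2u_tn_t\nu_t-\tfrac12n_t^2\nu_t^2-k_1\omega_t+\text{negligible}.$$
By the martingale strong law, the first and last terms sum to $O(1)+o(\sum_{t\le T}A_t)$. The middle terms sum to at most $O(1)-k_3\sum_{t\le T}A_t$, for some $k_3>0$. Hence $V_t$ is bounded.

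Now (16) says that $S_t+t(2\pi_{t-1}-\bar x_t)d_t=O(1)$. Thus $d_t=O(S_t/t)$, and
$$1/S_{t-1}-1/S_t=O(t^{-2}).$$
Since $S_t\to\infty$, summing the tail gives $1/S_t=O(1/t)$. This contradicts $S_t=o(t)$. ∎

## V. An illustrative example

Let $N\ge2$, $C=0$, $\beta>0$ and $\Omega=\{x\ge\underline x\mathbf 1:\mathbf 1^\top x\le b\}$. Suppose that the unique variational equilibrium $x^\star$ lies strictly above the lower bounds. The unconstrained total demand is $b^\star=-\sum_iq_i/(2\beta_i)$. On the budget face,
$$K(\delta)=\operatorname{diag}(w)-\frac{ww^\top}{\mathbf 1^\top w},\qquad w_i=\frac1{2(\beta_i+\kappa\delta_i)},\tag{19}$$
which has no zero entry when $w>0$.

Run Algorithm 1 with soft clipping and the Gaussian noise of Theorem 3. Theorems 2 and 3 give a zero–one law:

- If $b<b^\star$, then $\mathbb P(x_t\to x^\star)=1$ for every sufficiently small $\gamma>0$.
- If $b>b^\star$, then for each $\gamma\in(0,1)$ we have $\mathbb P(x_t\to x^\star)=0$ for almost all parameters.

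Theorem 1 also covers a fully greedy coordinator, with no small step-size and no access to the true gradients.

**Corollary 1.** Let $N\ge2$, $C=0$ and $\Omega=\{x\ge\underline x\mathbf 1:\mathbf 1^\top x=b\}$, with $b>N\underline x$. Let every $\varphi_i$ take values in $[\beta_-,\beta_+]\subset(0,\infty)$, and let $x_{t+1}$ minimize over $\Omega$ the estimated total cost, whose gradient is $\hat G_t$. Almost surely, either a lower bound is active infinitely often, or $x_t$ converges to the optimal allocation. Convergence has probability one if
$$\max_{i,h}|q_i-q_h|+(\beta_+-\beta_-)b+2\beta_+\underline x<\frac{2\beta_-(b-\underline x)}{N-1}.\quad\square$$

*Proof.* If the lower bounds are eventually inactive, then eventually $z_t=0$. Apply Theorem 1 with $F=\Omega$, $a=\mathbf 1$ and $\kappa=1$, using (19).

If $x_{i,t+1}=\underline x$, some agent $h$ receives at least $(b-\underline x)/(N-1)$. Optimality then requires $\hat G_{i,t}(x_{t+1})\ge\hat G_{h,t}(x_{t+1})$. However,
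$$\hat G_{i,t}(x)=q_i-\delta_{i,t}\bar x_{i,t}+2\varphi_i(\hat\beta_{i,t})x_i+o(1),$$
and $\bar x_{i,t}+\bar x_{h,t}\le b$. The stated condition therefore rules out this inequality for large $t$. ∎

## VI. Conclusion

The consistency assumed in equilibrium seeking with personalized incentives depends on the constraints. When the mobile agents exhaust a shared resource, estimation noise supplies enough excitation for exact learning and exact convergence. When a noninteracting agent is unconstrained, the same loop can fail with probability one.

The results are asymptotic and give no convergence rate. They concern scalar decisions, known interactions and LS on unit costs. Vector decisions, Gaussian process estimators, and agents that interact without any binding constraint are not settled here.

## References

[1] F. Fabiani, A. Simonetto and P. J. Goulart, "Learning equilibria with personalized incentives in a class of nonmonotone games," arXiv:2111.03854, 2021.

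[2] F. Fabiani, A. Simonetto and P. J. Goulart, "Personalized incentives as feedback design in generalized Nash equilibrium problems," arXiv:2203.12948, 2022.

[3] I. Notarnicola, A. Simonetto, F. Farina and G. Notarstefano, "Distributed personalized gradient tracking with convex parametric models," arXiv:2008.04363, 2020.

[4] T. L. Lai and H. Robbins, "Iterated least squares in multiperiod control," *Adv. Appl. Math.*, vol. 3, 1982.

[5] A. V. den Boer and B. Zwart, "Simultaneously learning and optimizing using controlled variance pricing," *Management Sci.*, vol. 60, 2014.

[6] N. B. Keskin and A. Zeevi, "On incomplete learning and certainty-equivalence control," *Oper. Res.*, vol. 66, 2018.

[7] N. M. Kiefer and Y. Nyarko, "Optimal control of an unknown linear process with learning," *Int. Econ. Rev.*, vol. 30, 1989.

[8] A. Simonetto, E. Dall'Anese, J. Monteil and A. Bernstein, "Personalized optimization with user's feedback," arXiv:1905.00775, 2019.

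[9] G. Vasileiou, L. Zhang and S. Zhang, "A no-regret framework for adaptive incentive design," arXiv:2606.02529, 2026.

[10] X. Xin, L. Zhang, J. Lei and Y. Hong, "Revealing strategic interactions in network games under decaying active probing," arXiv:2604.27318, 2026.

[11] H. Bastani, M. Bayati and K. Khosravi, "Mostly exploration-free algorithms for contextual bandits," arXiv:1704.09011, 2017.

[12] A. V. den Boer and B. Zwart, "Dynamic pricing and learning with finite inventories," *Oper. Res.*, vol. 63, 2015.

[13] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[14] J. V. Burke and J. J. Moré, "On the identification of active constraints," *SIAM J. Numer. Anal.*, vol. 25, 1988.

[15] J. Sternby, "On consistency for the method of least squares using martingale theory," *IEEE Trans. Autom. Control*, vol. 22, 1977.

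[16] P. R. Kumar, "Convergence of adaptive control schemes using least-squares parameter estimates," *IEEE Trans. Autom. Control*, vol. 35, 1990.
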